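\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A short proof of a corrected convergence theorem for the matrix splitting Kronecker product method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix splitting Kronecker product (MSKP) method of Jiang, Zhang and Zhou solves discretized time-dependent linear systems using two shifts $\alpha,\beta$ and a relaxation parameter $\omega$. Its convergence theorem is false as stated in arXiv:2208.14590: the iteration can diverge on a scalar equation that meets every hypothesis. We correct the parameter range and give a short proof of the unchanged conclusion. For $\alpha+\beta>0$, the corrected condition is $-\lambda_*<(\alpha-\beta)/2\le\mu_*$, where $\lambda_*$ and $\mu_*$ are the least real parts of the temporal and scaled spatial eigenvalues. The proof uses one Kronecker product identity and the triangle inequality. Among well-defined schemes with $\alpha+\beta>0$, the condition is also necessary for the stated spectral radius estimate to hold for all $\omega\in[0,2)$, apart from one degenerate case, in which we prove the estimate as well.
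\end{abstract}

\noindent\textbf{AMS subject classifications:} 65F08, 65F10, 65F45, 65M22.

\noindent\textbf{Key words:} Time-dependent linear systems, Kronecker product splitting, Convergence analysis, Spectral radius, Counterexample.

\section{Introduction}

This paper concerns the iterative solution of a time-dependent linear system $M\dot U(t)=-KU(t)+F(t)$. An implicit discretization with step size $\tau>0$, such as a boundary value method \cite{BT}, leads to
\begin{equation}\label{eq:system}
Q\bm u:=(A\otimes M+\tau B\otimes K)\bm u=\bm b,
\end{equation}
where $A,B\in\mathbb R^{m\times m}$ and $M,K\in\mathbb R^{n\times n}$. Throughout, $B$ and $M$ are nonsingular. We write $\sigma(\cdot)$ for the spectrum and $\rho(\cdot)$ for the spectral radius, and set
\[
\lambda_*=\min_{\lambda\in\sigma(B^{-1}A)}\re\lambda,\qquad
\mu_*=\min_{\mu\in\sigma(\tau M^{-1}K)}\re\mu .
\]

Alternating direction implicit (ADI) iterations treat the two terms of such a system in turn. They go back to Peaceman and Rachford \cite{PR} and include the Hermitian and skew-Hermitian splitting method \cite{BGN}. For \eqref{eq:system}, Chen introduced a Kronecker product splitting with one shift \cite{Chen14} and its generalization (GKPS) with two shifts \cite{Chen15}. The general ADI (GADI) framework of Jiang, Su and Zhang \cite{GADI} has one shift and a relaxation parameter. Jiang, Zhang and Zhou \cite{JZZ} combined the last two constructions into the matrix splitting Kronecker product (MSKP) method.

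Their convergence theorem \cite[Theorem 1]{JZZ}, which we cite from the arXiv text, assumes
\begin{equation}\label{eq:printed}
\lambda_*>0,\qquad \alpha>0,\qquad 0<\beta\le\mu_* .
\end{equation}
It asserts that, for every $\omega\in[0,2)$, the method converges and its iteration matrix satisfies
\begin{equation}\label{eq:bound}
\rho(T(\alpha,\beta,\omega))\le\frac12\big[(2-\omega)\varphi(\alpha,\beta)+\omega\big]<1,
\end{equation}
where
\[
\varphi(\alpha,\beta)
=\max_{z\in\sigma(B^{-1}A+\frac{\alpha-\beta}{2}I)}\left|\frac{z-(\alpha+\beta)/2}{z+(\alpha+\beta)/2}\right|
=\max_{\lambda\in\sigma(B^{-1}A)}\left|\frac{\lambda-\beta}{\lambda+\alpha}\right| .
\]

However, this statement is false, so it cannot be proved as printed. The scalar data $A=B=M=\tau=\alpha=1$, $K=17$, $\beta=7$ satisfy \eqref{eq:printed}, yet $T(\alpha,\beta,0)=-2$.

In this work, we prove convergence and the full estimate \eqref{eq:bound} for $\alpha+\beta>0$ and $\omega\in[0,2)$ under the condition
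\begin{equation}\label{eq:strip}
-\lambda_*<\frac{\alpha-\beta}{2}\le\mu_* .
\end{equation}
We also prove them for well-defined schemes with $\sigma(B^{-1}A)=\{\beta\}$. For all other data satisfying \eqref{eq:printed}, we show that \eqref{eq:bound} fails at $\omega=0$. Our results therefore cover every choice of matrices and shifts for which the assertion of \cite{JZZ} is true.

The ingredients of the proof are known. The identity we use is the Kronecker form of the two-shift ADI splitting; see \cite[Eq.~(10)]{SS}. Products of two Cayley transforms and of their spectral radii are standard for Sylvester equations; see \cite[Section 2]{Kur}. The view of relaxation as averaging with the identity appears in \cite[proof of Theorem 2.3]{GADI} and, for eigenvalues, in \cite{JZZ}. That $\omega$ only scales $I-T$ is visible for GADI in \cite[Eq.~(3.14)]{GVZ}. The case $\omega=0$ is Chen's method \cite{Chen15}, and we claim no novelty for convergence in that case. Our contribution is the correction, its exactness, and an arrangement of these ideas that removes the computations of the proof in \cite{JZZ}.

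Section~\ref{sec:method} recalls the method. Section~\ref{sec:conv} contains the proof, its converse and a consequence for preconditioning. Section~\ref{sec:examples} gives counterexamples to the printed statement, and Section~\ref{sec:end} concludes.

\section{MSKP method}\label{sec:method}

In this section, we recall the scheme and derive its fixed point form. The Kronecker product is bilinear and satisfies $(C\otimes D)(E\otimes F)=CE\otimes DF$. We need one further textbook fact.

\begin{lemma}[\cite{HJ}]\label{lem:kron}
For square matrices $X,Y$, the eigenvalues of $X\otimes Y$ are the products $xy$ with $x\in\sigma(X)$ and $y\in\sigma(Y)$. In particular, $\rho(X\otimes Y)=\rho(X)\rho(Y)$.
\end{lemma}

\begin{proof}
If $V^{-1}XV$ and $W^{-1}YW$ are upper triangular, then so is $(V\otimes W)^{-1}(X\otimes Y)(V\otimes W)$, with these products on its diagonal.
\end{proof}

Let $\alpha,\beta$ be real with $\alpha+\beta>0$, let $\omega\in[0,2)$, and put $c=(\alpha+\beta)(1-\omega/2)$. The MSKP scheme \cite[Eq.~(3.10)]{JZZ} is
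\begin{equation}\label{eq:mskp}
\begin{cases}
\big((A+\alpha B)\otimes M\big)\bm u^{(k+\frac12)}=\bm b-\big(B\otimes(\tau K-\alpha M)\big)\bm u^{(k)},\\[2pt]
\big(B\otimes(\tau K+\beta M)\big)\bm u^{(k+1)}=\big(B\otimes(\tau K+(\beta-c)M)\big)\bm u^{(k)}+c(B\otimes M)\bm u^{(k+\frac12)} .
\end{cases}
\end{equation}
We call it \emph{well defined} if $A+\alpha B$ and $\tau K+\beta M$ are nonsingular. This is automatic under \eqref{eq:printed}.

In terms of increments, the two equations read
\begin{align*}
\big((A+\alpha B)\otimes M\big)(\bm u^{(k+\frac12)}-\bm u^{(k)})&=\bm b-Q\bm u^{(k)},\\
\big(B\otimes(\tau K+\beta M)\big)(\bm u^{(k+1)}-\bm u^{(k)})&=c(B\otimes M)(\bm u^{(k+\frac12)}-\bm u^{(k)}).
\end{align*}
Multiply the second by $(A+\alpha B)B^{-1}\otimes I$ and insert the first. For a well-defined scheme this gives, as in \cite{JZZ}, the iteration $\bm u^{(k+1)}=T\bm u^{(k)}+P^{-1}\bm b$ with
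\begin{equation}\label{eq:PT}
P=c^{-1}(A+\alpha B)\otimes(\tau K+\beta M),\qquad T=T(\alpha,\beta,\omega)=I-P^{-1}Q .
\end{equation}

\begin{remark}
Like the theorem in \cite{JZZ}, our results require $B^{-1}$. The boundary value method matrices displayed there include the initial condition, so their $B$ has a zero first row. Moving the known initial value to the right-hand side deletes the first row and column of $A$ and $B$. Our hypotheses should then be checked on the remaining blocks.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

In this section, we prove the corrected theorem and then show that its parameter range is exact.

\subsection{Convergence of MSKP method}

\begin{thm}\label{thm:main}
Let $B$ and $M$ be nonsingular, and let $\alpha,\beta\in\mathbb R$ satisfy $\alpha+\beta>0$ and \eqref{eq:strip}. Then, for every $\omega\in[0,2)$, the scheme \eqref{eq:mskp} is well defined and converges from every initial vector to the unique solution of \eqref{eq:system}. Moreover,
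\[
\rho(T(\alpha,\beta,\omega))\le\frac12\big[(2-\omega)\varphi(\alpha,\beta)+\omega\big]<1 .
\]
\end{thm}

\begin{proof}
Since $-\alpha<\beta$, a point $z$ is strictly closer to $\beta$ than to $-\alpha$ exactly when $\re z>(\beta-\alpha)/2$. Taking $z=\lambda$ and $z=-\mu$ shows that \eqref{eq:strip} is equivalent to
\begin{equation}\label{eq:dist}
|\lambda-\beta|<|\lambda+\alpha|,\qquad |\mu-\alpha|\le|\mu+\beta|
\end{equation}
for all $\lambda\in\sigma(B^{-1}A)$ and $\mu\in\sigma(\tau M^{-1}K)$. Neither right-hand side can vanish, as $\alpha+\beta\ne0$, so the scheme is well defined. The matrices
\[
X=(A+\alpha B)^{-1}(A-\beta B),\qquad Y=(\tau K+\beta M)^{-1}(\tau K-\alpha M)
\]
are rational functions of $B^{-1}A$ and $\tau M^{-1}K$, with eigenvalues $\frac{\lambda-\beta}{\lambda+\alpha}$ and $\frac{\mu-\alpha}{\mu+\beta}$. Hence $\rho(X)=\varphi(\alpha,\beta)<1$ and $\rho(Y)\le1$. By bilinearity,
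\begin{equation}\label{eq:split}
(\alpha+\beta)Q=(A+\alpha B)\otimes(\tau K+\beta M)-(A-\beta B)\otimes(\tau K-\alpha M).
\end{equation}
Thus \eqref{eq:PT} gives $P^{-1}Q=(1-\frac\omega2)(I-X\otimes Y)$, that is,
\begin{equation}\label{eq:T}
T=\tfrac\omega2 I+\big(1-\tfrac\omega2\big)X\otimes Y .
\end{equation}
By Lemma~\ref{lem:kron} and the triangle inequality for each eigenvalue,
\[
\rho(T)\le\tfrac\omega2+\big(1-\tfrac\omega2\big)\rho(X)\rho(Y)\le\tfrac\omega2+\big(1-\tfrac\omega2\big)\varphi(\alpha,\beta)<1 .
\]
So $Q=P(I-T)$ is nonsingular, and the error $T^k(\bm u^{(0)}-Q^{-1}\bm b)$ tends to zero.
\end{proof}

\begin{remark}
The proof in \cite{JZZ} starts from the eigenvalues of a three-term expression for $T$. It changes parameters, shifts both spectra, rearranges a rational function involving $\omega$, and estimates a modulus through real and imaginary parts. The one-shift proof in \cite{GADI} rearranges a matrix polynomial involving $\omega$, makes the same modulus computation, and relies on separate lemmas for $\omega=0$. Above, the only expansion is \eqref{eq:split}, in which $\omega$ does not occur.
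\end{remark}

\begin{remark}
The parameters introduced in the proof in \cite{JZZ} are $\hat\alpha=(\alpha+\beta)/2$ and $\hat\beta=(\alpha-\beta)/2$. Its last step needs $\lambda_*+\hat\beta>0$ and $\mu_*-\hat\beta\ge0$. This is \eqref{eq:strip}, and neither inequality follows from \eqref{eq:printed}. The intended hypotheses may have been $\lambda_*>0$, $\hat\alpha>0$ and $0<\hat\beta\le\mu_*$. Theorem~\ref{thm:main} contains that reading in full, and needs no sign condition on $\hat\beta$, $\lambda_*$ or $\mu_*$ individually.
\end{remark}

\subsection{Exactness of the parameter range}

The derivation of \eqref{eq:T} and of the eigenvalues of $X$ and $Y$ is valid for every well-defined scheme. This yields the converse.

\begin{thm}\label{thm:exact}
Let $B$ and $M$ be nonsingular, let $\alpha+\beta>0$, and let the scheme \eqref{eq:mskp} be well defined. Then \eqref{eq:bound} holds for all $\omega\in[0,2)$ if and only if \eqref{eq:strip} holds or $\sigma(B^{-1}A)=\{\beta\}$. In either case the scheme converges to the unique solution of \eqref{eq:system}. Otherwise \eqref{eq:bound} fails at $\omega=0$.
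\end{thm}

\begin{proof}
Under \eqref{eq:strip}, apply Theorem~\ref{thm:main}. If $\sigma(B^{-1}A)=\{\beta\}$, then $\rho(X)=\varphi(\alpha,\beta)=0$ and \eqref{eq:T} gives $\rho(T)=\omega/2<1$. So \eqref{eq:bound} holds, and convergence follows as before.

Conversely, at $\omega=0$ the estimate \eqref{eq:bound} reads $\rho(X)\rho(Y)\le\rho(X)<1$. If $\rho(X)=0$, then $\sigma(B^{-1}A)=\{\beta\}$. Otherwise $\rho(X)<1$ and $\rho(Y)\le1$, which is \eqref{eq:dist} and hence \eqref{eq:strip}.
\end{proof}

In particular, take any system with $\lambda_*,\mu_*>0$ and any $\beta\in(0,\mu_*]$ with $\sigma(B^{-1}A)\ne\{\beta\}$. Every $\alpha>\beta+2\mu_*$ satisfies \eqref{eq:printed} and violates \eqref{eq:bound} at $\omega=0$.

\begin{remark}\label{rem:conv}
The iteration may converge even where \eqref{eq:bound} fails, and \eqref{eq:T} decides this too. Assume \eqref{eq:printed} and fix $\omega\in[0,2)$. By Lemma~\ref{lem:kron}, the eigenvalues of $T$ are $1-c/z$, where
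\[
z=\frac{(\lambda+\alpha)(\mu+\beta)}{\lambda+\mu},\qquad \lambda\in\sigma(B^{-1}A),\quad \mu\in\sigma(\tau M^{-1}K).
\]
Since $|z-c|<|z|$ means $\re z>c/2$, we have $\rho(T)<1$ if and only if $4\re z>(\alpha+\beta)(2-\omega)$ for all these $z$.
\end{remark}

\subsection{MSKP preconditioner for GMRES}

Under the hypotheses of Theorem~\ref{thm:main}, the identity $P^{-1}Q=(1-\frac\omega2)(I-X\otimes Y)$ places the spectrum of $P^{-1}Q$ in the closed disc with centre $1-\frac\omega2$ and radius $(1-\frac\omega2)\rho(X)\rho(Y)$. This disc excludes the origin. Changing $\omega$ only multiplies both sides of $P^{-1}Q\bm u=P^{-1}\bm b$ by a positive number. Hence, for fixed shifts and initial vector, the GMRES iterates \cite{GMRES} do not depend on $\omega$ in exact arithmetic.

\section{Counterexamples}\label{sec:examples}

In this section, we give three systems that satisfy \eqref{eq:printed} and on which the method diverges. All have $B=M=I$, $\tau=1$ and $\bm b=\bm 0$, and all values are exact.

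\subsection{Failure of the second inequality}

Let $m=n=1$, $A=1$, $K=17$ and $(\alpha,\beta,\omega)=(1,7,0)$. This is one implicit Euler step for $\dot U=-17U$. The scheme \eqref{eq:mskp} becomes
\[
2u^{(k+\frac12)}=-16u^{(k)},\qquad 24u^{(k+1)}=16u^{(k)}+8u^{(k+\frac12)},
\]
so $u^{(k+1)}=-2u^{(k)}$. Here $\varphi(\alpha,\beta)=3$, and the second inequality of \eqref{eq:bound} fails.

\subsection{Failure of the first inequality}

Let $m=n=1$, $A=17$, $K=1$ and $(\alpha,\beta,\omega)=(7,1,0)$. Then
\[
24u^{(k+\frac12)}=6u^{(k)},\qquad 2u^{(k+1)}=-6u^{(k)}+8u^{(k+\frac12)},
\]
and again $u^{(k+1)}=-2u^{(k)}$. Now $\rho(T)=2$ exceeds the asserted bound $\varphi(\alpha,\beta)=2/3$.

\subsection{Divergence for every relaxation parameter}

Let
\[
A=\begin{bmatrix}1&6\\-6&1\end{bmatrix},\qquad
K=\begin{bmatrix}1&3\\-3&1\end{bmatrix},\qquad \alpha=14,\quad\beta=1 .
\]
For $\lambda=1+6i$ and $\mu=1-3i$, the number $z$ of Remark~\ref{rem:conv} is $(15+6i)(2-3i)/(2+3i)$, whose real part is $-3/13$. Thus $\rho(T)\ge|1-c/z|>1$ for every $\omega\in[0,2)$. The printed statement therefore cannot be repaired by restricting $\omega$ alone.

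\section{Conclusion and future work}\label{sec:end}

The MSKP iteration matrix is a weighted average of the identity and a single Kronecker product. For $\alpha+\beta>0$, this proves the estimate of \cite{JZZ} under the corrected condition \eqref{eq:strip}. It also shows that a well-defined scheme can satisfy the estimate for all $\omega\in[0,2)$ outside this range only when $\sigma(B^{-1}A)=\{\beta\}$. These results concern the asymptotic rate with exact inner solves. Error bounds after finitely many steps for nonnormal $X$ and $Y$, and the effect of inexact inner solves, are left for further study.

\end{document}
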